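\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Least Offset of Linear Systems Under Uniform Quantization: An Exact Formula and a Data-driven Event-triggered Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an unstable linear system is measured through a fixed uniform quantizer, its input-to-state stability (ISS) estimate contains an offset that does not vanish with the disturbance. This paper determines the infimum of that offset over all causal controllers. For every stabilizable and detectable continuous-time linear system it equals $\rho\theta/2$, where $\theta$ is the quantization step. The number $\rho$ is a maximum over the unstable modes, and a minimum over the sensors that see each mode, of the normalized peak needed to drive the plant to a threshold and back. The infimum is approached, with any prescribed minimum time between transmissions, by an event-triggered scheme that crosses thresholds on purpose. If the whole state is quantized and the plant is known only through full-rank noisy data, the least offset is that of the worst consistent plant, provided all consistent plants are stabilizable. If each sensor alone makes an unstable plant detectable, the least offset of the measured output in the maximum norm is half a step. Controllers that wait for a nonzero measurement, or read the quantizer periodically, can be worse by arbitrarily large factors. For generic known plants with an exponentially growing mode, the small-disturbance asymptotics of the optimal average quadratic cost are also obtained.
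\end{abstract}

\section{Introduction}\label{sec1}
\IEEEPARstart{D}{igital} sensors have finite resolution. An encoder or a converter with step $\theta$ reports zero for every signal smaller than $\theta/2$, so an unstable mode can grow for some time before the controller notices it. How accurately can a plant be regulated with such a sensor?

The difficulty disappears if the quantizer may be redesigned. Logarithmic quantizers \cite{Elia} and adjustable ones \cite{Brockett} permit asymptotic stabilization. Recent work with adjustable quantizers establishes ISS at a finite data rate \cite{Zamani} and stabilization from quantized data \cite{Li}. For a fixed uniform quantizer, Delchamps \cite{Delchamps90} proved that unstable discrete-time plants cannot be asymptotically stabilized. Most later analyses fix a controller structure, treat the quantization error as a bounded perturbation, and derive an ultimate bound; see, e.g., \cite{Liberzon, Haimovich}. Invariant hypercubes for discrete-time single-input systems with assigned quantizers are studied in \cite{Picasso}.

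The perturbation approach is also used in data-driven event-triggered control. Building on \cite{Persis}, Xu, Sun, Wen and Duan \cite{Xu} design a gain and an event-triggering mechanism (ETM) from noisy off-line data, with the aim of combining exponential ISS with a positive minimum inter-event time (MIET). Under uniform quantization they report only practical ISS, with an offset that depends on the data and on the solution of a linear matrix inequality (LMI). This leaves open how much of the offset is due to the sensor, and how much to the unknown model, the intermittent communication, or the design. To our knowledge, the least offset over all controllers has not been determined for general linear plants, even with a known model.

One feature of \cite{Xu} is decisive here: its ETM monitors the quantized signal continuously. At an instant when that signal changes, the underlying output is known exactly. This fact has been used for observers \cite{Sur} and for disturbance-free stabilization \cite{Kofman}, and the information carried by event times is studied in \cite{Khojasteh}. The idea of choosing inputs so that a quantizer reveals the state goes back to Delchamps \cite{Delchamps89, Delchamps90} and is related to dithering \cite{Zames}. We show that, under persistent disturbances, the cost of provoking such crossings is exactly the cost of quantization. The contributions are as follows.
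\begin{description}
\item[(i)] For every stabilizable and detectable linear plant and every linear regulated output, we give a formula for the least offset. No causal controller does better, and an event-triggered scheme with any prescribed MIET comes arbitrarily close (Theorem~\ref{th1}).
\item[(ii)] For quantized state measurements and full-rank data whose consistent plants are all stabilizable, the least offset equals the worst known-model value among those plants (Theorem~\ref{th2}). No LMI or common stabilizing gain is needed.
\item[(iii)] If the plant is unstable and detectable from each single sensor, the least offset of the measured output in the maximum norm is $\theta/2$, however fast the instability and however weak the actuation (Corollary~\ref{co1}). The scheme of \cite{Xu}, and periodic sampling, can miss this value by arbitrarily large factors.
\end{description}
We also give a frequency-domain test for a zero least offset. Finally, for generic known plants with an exponentially growing mode, we show that the optimal average quadratic cost under a disturbance bound $\bar d\to0$ decays like $1/\ln(1/\bar d)$, and we find the constant.

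Section~\ref{sec2} states the problem and Section~\ref{sec3} the main results. Comparisons, extensions and examples follow in Sections~\ref{sec4}--\ref{sec6}, and conclusions in Section~\ref{sec7}. The proofs are in the appendices.

\section{Preliminaries}\label{sec2}
\subsection{Notation}
The Euclidean norm and its induced norm are written $\|\cdot\|$, and $\|d\|_{[0,t]}=\sup_{0\le s\le t}\|d(s)\|$. The imaginary unit is $\jmath$. An eigenvector $v\in\mathbb C^n$ of $A$ is called \emph{unstable} if its eigenvalue has nonnegative real part, and a plant is called unstable if it has such an eigenvector. The real spectral subspace of these eigenvalues is $\mathcal V$, and the reachable subspace of $(A,B)$ is $\mathcal R$. Stabilizability means $\mathcal V\subseteq\mathcal R$. A number $D>0$ is \emph{nonresonant} for a matrix if $e^{\lambda D}\neq e^{\lambda'D}$ for any two distinct eigenvalues $\lambda,\lambda'$. All but countably many $D$, including all small ones, are nonresonant. The letter $c$ denotes constants that may change from line to line.

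\subsection{Problem formulation}
Consider
\begin{align}\label{plant}
\dot x(t)=Ax(t)+Bu(t)+d(t),
\end{align}
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $d$ is bounded and piecewise continuous. The only measurement is $q(Cx(t))$. Here $C$ is a known matrix with rows $C_1,\dots,C_p$, called the sensors, and
\begin{align}\label{quant}
q(y)=\theta\lfloor y/\theta+1/2\rfloor
\end{align}
acts on each component, with a fixed $\theta>0$. The \emph{thresholds} are the points of $\theta(\mathbb Z+\frac12)$. Accuracy is measured by $|Ex|$, where $E$ is a given matrix and $|\cdot|$ a given norm. The setting of \cite{Xu} is $C=E=\mathbf I$ with the Euclidean norm.

\begin{assumption}\label{as1}
$(A,B)$ is stabilizable and $(C,A)$ is detectable.
\end{assumption}

A \emph{controller} is any causal map from the signal $q(Cx)$ to a locally integrable input, such that closed-loop solutions exist and can be continued for all time under every disturbance. Uniqueness is not required, and performance bounds must hold for all solutions. An event-triggered scheme is a controller in two parts. An ETM watches $q(Cx)$ and transmits its value at instants called events, and the input is computed from the transmitted values and their arrival times. The MIET refers to these transmissions.

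In the data-driven problem $C=\mathbf I$ and $(A,B)$ is unknown. As in \cite{Persis, Xu}, off-line samples of $x$, $\dot x$ and $u$ form the columns of $\mathcal X_0$, $\mathcal X_1$ and $\mathcal U_0$, and a known matrix $\Delta$ bounds the noise. The true plant belongs to
\begin{align}\label{Sigma}
\Sigma=\{(A,B):\ &\mathcal D\mathcal D^T\preceq\Delta\Delta^T,\notag\\
&\mathcal D=\mathcal X_1-A\mathcal X_0-B\mathcal U_0\}.
\end{align}

\begin{assumption}\label{as2}
The matrix $[\mathcal U_0^T\ \mathcal X_0^T]^T$ has rank $n+m$, and every pair in $\Sigma$ is stabilizable.
\end{assumption}

The rank condition makes $\Sigma$ compact. The second condition is necessary for any guarantee that is valid on all of $\Sigma$. It is implied by the design LMIs of \cite{Persis, Xu}, which yield one gain that stabilizes every pair in $\Sigma$.

\begin{definition}\label{de1}
A controller \emph{attains the offset} $r\ge0$ on a plant if there are $c_1,\dots,c_4>0$ such that, for all $x(0)$, $d$ and $t\ge0$,
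\begin{align}\label{offset}
|Ex(t)|\le\psi(t)+r,\qquad \|x(t)\|\le\psi(t)+c_4,
\end{align}
where $\psi(t)=c_1e^{-c_2t}(\|x(0)\|+\theta)+c_3\|d\|_{[0,t]}$. The \emph{least offset} is the infimum of the attainable offsets.
\end{definition}

For $E=\mathbf I$ this is the practical exponential ISS of \cite{Xu}, except that the transient may contain $\theta$. That allowance will be used only when the model is unknown. Our objective is to find the least offset.

\section{Main results}\label{sec3}
An \emph{excursion} is a compactly supported solution $\xi:\mathbb R\to\mathbb R^n$ of $\dot\xi=A\xi+B\upsilon$ with a compactly supported integrable input $\upsilon$. Its \emph{peak} is $\max_t|E\xi(t)|$. The price of reaching sensor $i$ is
\begin{align}\label{rhoi}
\rho_i=\inf\big\{\max_t|E\xi(t)|:\ \xi\text{ an excursion},\ C_i\xi(0)=1\big\}.
\end{align}
This is a convex problem, and $\rho_i$ is finite exactly when $C_i$ does not vanish on $\mathcal R$. For an unstable eigenvector $v$, let $I_v=\{i:C_iv\ne0\}$, and define
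\begin{align}\label{rho}
\rho=\rho(A,B)=\max_{v\ \mathrm{unstable}}\ \min_{i\in I_v}\rho_i,
\end{align}
with $\rho=0$ if $A$ is Hurwitz. Under Assumption~\ref{as1}, each $I_v$ is nonempty and $\rho_i<\infty$ for all $i\in I_v$.

Fix $\varepsilon>0$ and a desired MIET $h>0$. The scheme is prepared off-line in two steps, whose feasibility is shown in Lemma~\ref{le4}.

\emph{Step 1 (probe).} Choose a set $I$ of sensors with $\rho_i\le\rho$ that meets every $I_v$; take $I=\emptyset$ if $A$ is Hurwitz. For each $i\in I$, choose an excursion with piecewise constant input and peak at most $\rho\theta/2+\varepsilon$, along which $C_i\xi$ passes $\theta/2$ with positive slope. Mark one such passage. Place these excursions in sequence, with a rest of at least $h+1$ before and after each, so that the total length $D\ge h$ is nonresonant for $A$. Repeat the sequence $n$ times. This gives a trajectory $(x^*,u^*)$ on $[0,T_1]$, $T_1=nD$, with marked times $s_1<\dots<s_\ell$ and associated sensors $i_1,\dots,i_\ell$.

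\emph{Step 2 (correction).} Let $G$ have the rows $C_{i_j}e^{As_j}$. Choose a linear map $G^\sharp:\mathbb R^\ell\to\mathcal V$ such that $G^\sharp G$ is the identity on $\mathcal V$. Choose $T>T_1$ and a piecewise constant matrix function $U$, zero on $[0,T_1)$, with
\begin{align}\label{corr}
\int_{T_1}^Te^{A(T-s)}BU(s)\,ds=-e^{AT}G^\sharp.
\end{align}
Set $x^*=0$ and $u^*=0$ on $[T_1,T)$, and extend $x^*,u^*,U$ with period $T$.

The on-line part has three parameters: $w\in(0,1]$, $N>1$ and an integer $J\ge1$. In period $k=0,1,\dots$, the ETM watches sensor $i_j$ on the window with endpoints $t^\pm_{k,j}=kT+s_j\pm w$ and fires at
\begin{align}\label{etm}
t_{k,j}=\inf\{&t\in[t^-_{k,j},t^+_{k,j}]:\notag\\
&q(C_{i_j}x(t))\ne q(C_{i_j}x(t^-_{k,j}))\},
\end{align}
or at $t^+_{k,j}$ if this set is empty. An event at $t^+_{k,j}$ is called a \emph{miss}. The controller forms $\eta_k\in\mathbb R^\ell$ with entries
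\begin{align}\label{innov}
\eta_{k,j}=q(C_{i_j}x(t_{k,j}))-\tfrac\theta2-a_kC_{i_j}x^*(t_{k,j})
\end{align}
and applies
\begin{align}\label{law}
u(t)=a_ku^*(t)+U(t)\eta_k,\quad t\in[kT,(k+1)T).
\end{align}
Here $a_k=N$ if a miss occurred in one of the preceding $J$ periods, and $a_k=1$ otherwise. The law is causal because $U$ vanishes until the last window of the period has closed.

\begin{theorem}\label{th1}
Under Assumption~\ref{as1}, the least offset is $\rho\theta/2$. More precisely:
\begin{description}
\item[(i)] Let $\bar d>0$, and let a controller keep each solution with $x(0)=0$ and $\|d(t)\|\le\bar d$ bounded. Then one of these solutions satisfies
\begin{align}\label{lower}
\limsup_{t\to\infty}|Ex(t)|\ge\rho\theta/2-c\bar d,
\end{align}
where $c$ depends only on $A,B,C,E$ and the norm.
\item[(ii)] For any $\varepsilon,h>0$ there are $w,N,J$ and $c_1,c_2,c_3>0$ such that the scheme (\ref{etm})--(\ref{law}) has MIET at least $h$ and, for all $x(0)$, $d$ and $t\ge0$,
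\begin{align}\label{upper}
\|x(t)-x^*(t)\|\le c_1e^{-c_2t}\|x(0)\|+c_3\|d\|_{[0,t]},
\end{align}
where $|Ex^*(t)|\le\rho\theta/2+\varepsilon$.
\end{description}
\end{theorem}

See Appendix~\ref{app1} for the proof. The controller in (i) may know the model and $\bar d$, and may communicate continuously. The scheme in (ii) needs no bound on $d$ or $x(0)$. Estimate (\ref{upper}) has no offset, so the only lasting effect of the quantizer is the known ripple $x^*$.

\begin{theorem}\label{th2}
Let $C=\mathbf I$ and let Assumption~\ref{as2} hold. Then $\rho_\Sigma=\sup_{(A,B)\in\Sigma}\rho(A,B)$ is finite, and:
\begin{description}
\item[(i)] no controller attains an offset $r<\rho_\Sigma\theta/2$ on every plant in $\Sigma$;
\item[(ii)] for any $\varepsilon,h>0$, one event-triggered scheme determined by the data has MIET at least $h$ and attains the offset $\rho_\Sigma\theta/2+\varepsilon$ on every plant in $\Sigma$, with common constants in (\ref{offset}).
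\end{description}
\end{theorem}

The scheme is outlined in Algorithm~\ref{alg1} and analyzed in Appendix~\ref{app2}. Covering a compact set of plants by finitely many controllers is a device from switching adaptive control \cite{Fu}. Here a test for instability alone would not suffice, since a wrong controller may keep the state bounded with too large an offset. This is the reason for the step tests.

\begin{algorithm}[!t]
\caption{Data-driven threshold probing}\label{alg1}
\begin{algorithmic}[1]
\State Off-line, cover $\Sigma$ by finitely many sets, each served by one scheme of the form (\ref{etm})--(\ref{law}).
\State Run $m(2n+1)$ step tests, scaled to the quantized state.
\State Select a scheme from the quantized test results.
\State Run it, and also transmit $q(x)$ at the end of each period.
\State If such a sample violates (\ref{envelope}), return to line 2.
\end{algorithmic}
\end{algorithm}

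\begin{corollary}\label{co1}
Let $(A,B)$ be stabilizable and unstable, and let every pair $(C_i,A)$ be detectable. For $E=C$ and the maximum norm, the least offset is $\theta/2$. For any $h>0$ it is approached by schemes that have MIET at least $h$ and hold each input value for at least $h$. The same is true of the data-driven problem under Assumption~\ref{as2} if all plants in $\Sigma$ satisfy these hypotheses.
\end{corollary}

The detectability hypothesis reduces to Assumption~\ref{as1} for a single sensor. For $C=\mathbf I$ it holds on an open dense set of matrices $A$.

\begin{remark}
(Why a maximum of minima?) A small disturbance can excite any unstable mode without affecting the sensors outside $I_v$. Some sensor in $I_v$ must therefore reach a threshold again and again. The controller can choose which sensor this is, and along which path it gets there, but only if it moves first.
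\end{remark}

\begin{remark}
(Are exact event times needed?) No. Suppose misses are flagged and (\ref{innov}) uses a time stamp with error at most $\delta$. Since $x^*$ is Lipschitz, $\eta_k$ changes by $O(N\delta)$. This error enters (\ref{rec}) below like a disturbance and adds $O(\delta)$ to the offset.
\end{remark}

\begin{remark}
(What is not optimized?) The constants $c_1$ and $c_3$ may be large when $\varepsilon$ is small, $h$ is large, or $\Sigma$ is wide. The results give the limit of accuracy as the disturbance becomes small relative to $\theta$, and not the best bound at every disturbance level. The schemes use a clock and memory, and the thresholds are assumed to be exact.
\end{remark}

\section{Comparisons}\label{sec4}
In this section $C=E=\mathbf I$ and $|\cdot|$ is the maximum norm. The proofs are in Appendix~\ref{app3}.

\subsection{Controllers that wait for a measurement}
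Call a controller \emph{reactive} if $u=0$ as long as all measurements have been zero. The law $u=Kq(x(t_k))$ of \cite{Xu} is reactive for every gain and every ETM. So is every linear dynamic controller started at rest. Consider, for $0<\beta<1$,
\begin{align}\label{ex}
A=\begin{bmatrix}1&\beta\\ \gamma&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.
\end{align}

\begin{proposition}\label{pr1}
For (\ref{ex}) with $\gamma=\beta$, the least offset is $\theta/2$, whereas every offset attained by a reactive controller is at least $\theta/(2\beta)$.
\end{proposition}

Thus no improvement of the LMIs or of the triggering function in \cite{Xu} can close the gap.

\subsection{Periodic sampling}
Let $H$ be the sum of the positive real parts of the eigenvalues of $A$, counted with multiplicity. The volume argument behind the data-rate theorem \cite{Nair} gives the following bound.

\begin{proposition}\label{pr2}
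If a controller uses only the samples $q(x(kh))$, $k=0,1,\dots$, and attains the offset $r$, then $r\ge\frac\theta2(e^{Hh/n}-2)$.
\end{proposition}

For a plant as in Corollary~\ref{co1} with $H>0$, the offset under periodic sampling therefore grows at least exponentially with $h$. Under event triggering with MIET $h$, the least offset does not depend on $h$.

\section{Extensions}\label{sec5}
A regulated output may be insensitive to some motions that the sensors detect, and then probing can be almost free. By (\ref{rho}), the least offset is zero exactly when each $I_v$ contains a sensor with $\rho_i=0$. Such sensors are identified by $W(\omega)=(\jmath\omega\mathbf I-A)^{-1}B$, defined for real $\omega$ such that $\jmath\omega$ is not an eigenvalue of $A$.

\begin{theorem}\label{th3}
Let Assumption~\ref{as1} hold and $\rho_i<\infty$. Then $\rho_i>0$ if and only if there is a constant $c$ with
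\begin{align}\label{freq}
\|C_iW(\omega)b\|\le c\|EW(\omega)b\|
\end{align}
for all such $\omega$ and all $b\in\mathbb C^m$. If (\ref{freq}) holds, $m=1$, and $|Ex|$ is the absolute value of a scalar output, then $1/\rho_i$ is the total variation of the measure on $\mathbb R$ whose Fourier transform is $C_iW/(EW)$.
\end{theorem}

Probes are unavoidable, but they can be rare if the disturbance is known to be small. To quantify this, fix $Q,R\succ0$ and define
\begin{align}\label{cost}
\mathcal J(\bar d)=\inf\,\sup\,\limsup_{t\to\infty}\frac1t\int_0^t(x^TQx+u^TRu)\,ds.
\end{align}
The infimum is over controllers, which may know the model and $\bar d$. The supremum is over solutions with $x(0)=0$ and $\|d(t)\|\le\bar d$. For controllable $(A,B)$, let $P_+\succ0\succ P_-$ be the extreme solutions \cite{Willems} of
\begin{align*}
A^TP+PA-PBR^{-1}B^TP+Q=0.
\end{align*}

\begin{theorem}\label{th4}
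Let $(A,B)$ be controllable, and let the largest real part $\alpha$ of the eigenvalues of $A$ be positive. Suppose that $(C_i,A)$ is detectable and $C_iB\ne0$ for every $i$. Then
\begin{align}\label{ms}
\lim_{\bar d\downarrow0}\mathcal J(\bar d)\ln\frac1{\bar d}=\frac{\alpha\theta^2}{4\max_iC_i(P_+-P_-)^{-1}C_i^T}.
\end{align}
\end{theorem}

Both theorems are proved in Appendix~\ref{app4}. Modeling the quantization error as additive white noise would predict a cost bounded away from zero. By (\ref{ms}) the optimal cost does vanish with the disturbance, although only logarithmically.

\section{Examples}\label{sec6}
The following values are obtained in closed form.

\emph{Accuracy finer than the sensor.} Let $\dot x_1=x_2$, $\dot x_2=x_1+u$, $C=\mathbf I$ and $Ex=x_1$. The unstable eigenvector is $(1,1)^T$. The ratio $C_2W/(EW)=\jmath\omega$ is unbounded, so $\rho=\rho_2=0$. The position offset of this inverted pendulum can thus be made an arbitrarily small fraction of a step. For the double integrator the only eigenvector is $(1,0)^T$, and the least offset is $\theta/2$.

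\emph{A nontrivial constant.} Take the triple integrator with the single sensor $x_1$ and $Ex=2x_1+2x_2+x_3$. The measure in Theorem~\ref{th3} has density $e^{-t}\sin t$ on $t\ge0$ and total variation $\frac12\coth\frac\pi2$. The least offset is $\theta\tanh\frac\pi2\approx0.917\,\theta$. Resting at the threshold would give $\theta$.

\emph{The role of the data.} Take (\ref{ex}) with $C=E=\mathbf I$ and the maximum norm. For $\gamma\ne0$, Corollary~\ref{co1} gives $\rho=1$. For $\gamma=0$, the only eigenvector is $(1,0)^T$, so $\rho=\rho_1$. Excursions satisfy $\xi_2=(\dot\xi_1-\xi_1)/\beta$. Evaluating at a maximum of $\xi_1$ gives $\rho_1\ge1/\beta$, and slowly varying $\xi_1$ gives equality. Data that cannot exclude this plant therefore allow no guarantee below $\theta/(2\beta)$. Data that confine $\Sigma$ to a small neighborhood of a plant with $\gamma\ne0$ allow every offset above $\theta/2$.

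\section{Conclusions}\label{sec7}
For a stabilizable and detectable linear plant, the least offset caused by a fixed uniform quantizer is the peak of the cheapest motions that expose all unstable modes to a threshold. A prescribed MIET does not change this value. With quantized state measurements and full-rank data whose consistent plants are stabilizable, model uncertainty only replaces it by its worst consistent value. The optimal trade-off between the offset and the disturbance gain, and the constant in (\ref{ms}) for nongeneric plants, remain open.

\appendices
\section{Proof of Theorem~\ref{th1}}\label{app1}
We begin with a classical fact about sampling \cite{Kalman}.

\begin{lemma}\label{le1}
(a) Let $D$ be nonresonant for $F\in\mathbb R^{k\times k}$. If $f^Te^{Ft}b$ vanishes at $s,s+D,\dots,s+(k-1)D$, it vanishes identically.
(b) For every $h>0$ there is $D\ge h$ such that each point of $\mathcal R$ is reached from $0$ by $n$ input values, each held for time $D$ and depending linearly on that point.
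\end{lemma}
\begin{IEEEproof}
(a) The map $\lambda\mapsto e^{\lambda D}$ is injective on a neighborhood of the spectrum and has an analytic inverse there. Hence $F$, and each $e^{Ft}$, is a polynomial in $e^{FD}$ of degree less than $k$. So $f^Te^{F(s+t)}b$ is a linear combination of the samples.

(b) Take $D\ge h$ nonresonant for $\mathrm{diag}(A,0)$. Let $f$ be orthogonal to all points reached in this way. Then $f^T\int_0^te^{As}B\,ds$ vanishes at $t=0,D,\dots,nD$. Each of its entries has the form in (a) with $k=n+1$, so it vanishes identically. Thus $f\perp\mathcal R$.
\end{IEEEproof}

The next lemma extends the inequality that defines $\rho_i$ from excursions to bounded disturbed trajectories.

\begin{lemma}\label{le2}
Let $\rho_i<\infty$. Every bounded solution of (\ref{plant}) with $x(0)\in\mathcal R$ and $\|d(t)\|\le\bar d$ satisfies
\begin{align*}
\rho_i\limsup_{t\to\infty}|C_ix(t)|\le\limsup_{t\to\infty}|Ex(t)|+c\bar d,
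\end{align*}
where $c$ depends only on $A,B,C,E$ and the norm.
\end{lemma}
\begin{IEEEproof}
Let $A+BK$ be Hurwitz, and let $\dot\zeta=(A+BK)\zeta+d$, $\zeta(0)=0$. Then $\|\zeta\|\le c\bar d$, and $x-\zeta$ is an undisturbed solution with input $u-K\zeta$. It therefore suffices to treat $d=0$, in which case $x(t)\in\mathcal R$ for all $t$.

By controllability on $\mathcal R$, there are bounded matrix functions $Z,V$ on $[0,1]$ with $\dot Z=AZ+BV$ and $Z(1)=0$, such that $Z(0)$ is the identity on $\mathcal R$. Let $\phi$ be the tent function with $\phi(t_0)=1$ and support $[t_0/2,3t_0/2]$, and put
\begin{align*}
\xi(t)=\phi(t)x(t)-\int_{t-1}^tZ(t-s)\dot\phi(s)x(s)\,ds.
\end{align*}
Differentiation shows that $\xi$ is an excursion with input $\phi u-\int_{t-1}^tV(t-s)\dot\phi(s)x(s)\,ds$. Since $x$ is bounded, $\sup_t\|\xi-\phi x\|=O(1/t_0)$. Translation and scaling in (\ref{rhoi}) give $\rho_i|C_i\xi(t_0)|\le\max_t|E\xi(t)|$. Hence
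\begin{align*}
\rho_i|C_ix(t_0)|\le\sup_{t\ge t_0/2}|Ex(t)|+O(1/t_0).
\end{align*}
Let $t_0\to\infty$.
\end{IEEEproof}

\begin{lemma}\label{le3}
Let $v$ be a unit unstable eigenvector with eigenvalue $\alpha+\jmath\omega$. Fix $i_0\in I_v$ and $\bar d>0$, and define $T_v$ by
\begin{align}\label{Tv}
\bar d\,|C_{i_0}v|\int_0^{T_v}e^{\alpha s}ds=\theta.
\end{align}
Under any controller, each solution on $[0,t_0]$ has a continuation with $\|d(t)\|\le\bar d$ such that $|C_ix(t_1)|\ge\theta/2$ for some $i\in I_v$ and $t_1\in[t_0,t_0+T_v]$.
\end{lemma}
\begin{IEEEproof}
Let $x^0$ be a continuation with $d=0$, and suppose it lacks the stated property. Rotate $v$ so that $C_{i_0}v>0$. The disturbance $d(t)=\bar d\,\mathrm{Re}(e^{\jmath\omega(t-t_0-T_v)}v)$, applied from $t_0$, has the open-loop response
\begin{align*}
\zeta(t)=d(t)\int_0^{t-t_0}e^{\alpha s}ds.
\end{align*}
Thus $C_i\zeta=0$ for $i\notin I_v$, and $C_{i_0}\zeta(t_0+T_v)=\theta$. There is consequently a first time $t_1\in(t_0,t_0+T_v]$ at which $|C_i(x^0+\zeta)|=\theta/2$ for some $i\in I_v$. On $[t_0,t_1)$ the outputs in $I_v$ lie strictly inside the zero cell along both $x^0$ and $x^0+\zeta$, and the other outputs coincide. By causality, $x^0+\zeta$ is a closed-loop solution up to $t_1$, with the same input as $x^0$.
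\end{IEEEproof}

\begin{lemma}\label{le4}
Under Assumption~\ref{as1}, Steps 1 and 2 are feasible, and each value of $U$ can be held for at least $h$.
\end{lemma}
\begin{IEEEproof}
The set $I$ exists by (\ref{rho}). For $i\in I$, take a nearly optimal excursion in (\ref{rhoi}) and approximate its input in $L^1$ by a step function. The resulting terminal state is small and lies in $\mathcal R$, so it can be removed by a small input from Lemma~\ref{le1}(b). We obtain an excursion $\xi$ with piecewise constant input, uniformly close to the original one. The function $C_i\xi$ consists of finitely many pieces of entire functions. It therefore has finitely many critical values, among which we count its values at switching times. Choose a noncritical level $\nu<\max_tC_i\xi(t)$ close to $1$. The first passage through $\nu$ has positive slope. Multiplying $\xi$ by $\theta/(2\nu)$ gives the excursion required in Step 1.

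Let $\xi_0\in\mathcal V$ and $G\xi_0=0$. For each $i\in I$, the function $C_ie^{At}\xi_0$ vanishes at $n$ times spaced by $D$, and hence identically by Lemma~\ref{le1}(a). The vectors of $\mathcal V$ with this property form an $A$-invariant subspace. If it were nonzero, its complexification would contain an unstable eigenvector $v$ with $I\cap I_v=\emptyset$. So $G$ is injective on $\mathcal V$, and $G^\sharp$ exists. The columns of $e^{AT}G^\sharp$ lie in $\mathcal V\subseteq\mathcal R$, so Lemma~\ref{le1}(b) provides $T$ and $U$.
\end{IEEEproof}

We analyze the scheme in a form that also covers model errors. For a plant $(A',B')$, put
\begin{align*}
\mu=\sup_t\|(A'-A)x^*(t)+(B'-B)u^*(t)\|.
\end{align*}

\begin{lemma}\label{le5}
Let Steps 1 and 2 be performed for $(A,B)$. Let $\mathcal F$ be a compact set of stabilizable pairs $(A',B')$ with $e^{A't}B'\equiv e^{At}B$. Then $\mu=0$ on $\mathcal F$. Moreover, there are $w,N,J$, constants $c_1,c_2,c_3>0$ and a neighborhood $\mathcal O$ of $\mathcal F$ such that, on every plant in $\mathcal O$, the scheme (\ref{etm})--(\ref{law}) gives
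\begin{align}\label{robust}
\|x(t)-x^*(t)\|\le c_1e^{-c_2t}\|x(0)\|+c_3(\|d\|_{[0,t]}+\mu).
\end{align}
\end{lemma}
\begin{IEEEproof}
On $\mathcal F$ we have $A'^kB'=A^kB$ for all $k$. Hence $B'=B$, the reachable subspace is $\mathcal R$, and $A'=A$ on $\mathcal R$. By stabilizability the unstable subspace of $A'$ is $\mathcal V$. Since $x^*(t)\in\mathcal R$, we get $\mu=0$.

\emph{Error dynamics.} On an arbitrary plant $(A',B')$, let $z=x-a_kx^*$ in period $k$. This function is continuous, since $x^*$ vanishes at the ends of each period, and
\begin{align*}
\dot z=A'z+B'U\eta_k+\tilde d,\qquad\|\tilde d(t)\|\le\|d(t)\|+N\mu.
\end{align*}
Let $\chi_k=1$ if period $k$ contains a miss, and $\chi_k=0$ otherwise. By (\ref{quant}), the number $q(y)-\theta/2-y$ has modulus at most $\theta$ and vanishes at thresholds. At an event that is not a miss, $C_{i_j}x$ equals a threshold, because $q$ is locally constant elsewhere. Therefore
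\begin{align*}
|\eta_{k,j}-C_{i_j}z(t_{k,j})|\le\theta\chi_k.
\end{align*}
Let $G'$ have the rows $C_{i_j}e^{A's_j}$, and put $z_k=z(kT)$. Since $|t_{k,j}-kT-s_j|\le w$, integration over one period gives
\begin{align}\label{rec}
z_{k+1}&=(M+\Theta_k)z_k+O(\|\tilde d\|_{[0,(k+1)T]}+\theta\chi_k),\\
M&=e^{A'T}+\int_{T_1}^Te^{A'(T-s)}B'U(s)\,ds\;G',\notag
\end{align}
with $\|\Theta_k\|=O(w)$. The implied constants are uniform on bounded sets of plants and independent of $w,N,J$.

On $\mathcal F$, (\ref{corr}) gives $M=e^{A'T}(\mathbf I-G^\sharp G')$, and $G'=G$ on $\mathcal V$. Thus $M$ vanishes on $\mathcal V$ and induces the same map as $e^{A'T}$ on $\mathbb R^n/\mathcal V$. It is therefore Schur on $\mathcal F$, and by continuity on a compact neighborhood $\mathcal O$. There $\|M^k\|\le c\kappa_0^k$ with uniform $c$ and $\kappa_0<1$. Any product of $k$ factors $M+\Theta_l$ then has norm at most $c(\kappa_0+c\sup_l\|\Theta_l\|)^k$. Fix $w$ so small that this is at most $c\kappa^k$ with $0<\kappa<1$, and that $C_{i_j}x^*$ increases strictly on the $j$th window.

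It follows that there is $\bar c$, independent of $N$ and $J$, such that for $t\in[kT,kT+T_1]$ both $\|z(t)\|$ and all $|C_iz(t)|$ are at most
\begin{align}\label{zb}
\bar c\Big(\kappa^k\|x(0)\|+\|\tilde d\|_{[0,t]}+\theta\sum_{l<k}\kappa^{k-l}\chi_l\Big).
\end{align}
On the rest of period $k$ the same holds with the sum over $l\le k$.

\emph{Bounding the misses.} Choose $g>0$ such that, for all $j$,
\begin{align*}
C_{i_j}x^*(s_j-w)\le\tfrac\theta2-g,\qquad C_{i_j}x^*(s_j+w)\ge\tfrac\theta2+g.
\end{align*}
Then choose $J$ and $N$ with
\begin{align*}
\frac{\bar c\theta\kappa^J}{1-\kappa}<\frac g2,\qquad 2Ng>\theta+g+\frac{2\bar c\theta}{1-\kappa}.
\end{align*}
Put $b_k=\bar c(\kappa^k\|x(0)\|+\|\tilde d\|_{[0,kT+T_1]})$ and suppose that $b_k\le g/2$.

If $a_k=1$, the preceding $J$ periods contain no miss, so (\ref{zb}) gives $|C_iz|<g$ on all windows of period $k$. Then $C_{i_j}x$ starts the $j$th window below $\theta/2$ and ends it above $\theta/2$. If $a_k=N$, (\ref{zb}) gives $|C_iz|\le g/2+\bar c\theta/(1-\kappa)$, so $C_{i_j}x$ increases by more than $\theta$ across the window. In both cases the quantized value changes strictly before the window ends, and $\chi_k=0$. We have proved
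\begin{align}\label{miss}
\chi_k\le2b_k/g\qquad\text{for all }k.
\end{align}

Insert (\ref{miss}) into (\ref{zb}). Throughout period $k$,
\begin{align*}
\|z(t)\|\le c\big((k+1)\kappa^k\|x(0)\|+\|\tilde d\|_{[0,t]}\big).
\end{align*}
By (\ref{miss}), the quantity $a_k-1\le N\sum_{l=\max(k-J,0)}^{k-1}\chi_l$ obeys a bound of the same form. Since $x-x^*=z+(a_k-1)x^*$, (\ref{robust}) follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th1}]
(i) The claim is trivial if $A$ is Hurwitz. Otherwise let $v$ attain the maximum in (\ref{rho}). Starting from $x(0)=0$, alternate Lemma~\ref{le3} with unit intervals on which $d=0$. This defines a solution on $[0,\infty)$ with $\limsup|C_ix|\ge\theta/2$ for some $i\in I_v$. Since $\rho\le\rho_i<\infty$, Lemma~\ref{le2} gives (\ref{lower}). A controller that attains the offset $r$ thus satisfies $r+c_3\bar d\ge\rho\theta/2-c\bar d$ for every $\bar d>0$. Hence $r\ge\rho\theta/2$.

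(ii) Apply Lemmas~\ref{le4} and~\ref{le5} with $\mathcal F=\{(A,B)\}$. The rests in Step 1 keep the windows at least $h$ away from one another and from the ends of the period. Each window contains one event, so the MIET is at least $h$.
\end{IEEEproof}

\section{Proofs of Theorem~\ref{th2} and Corollary~\ref{co1}}\label{app2}
\begin{IEEEproof}[Proof of Theorem~\ref{th2}]
Part (i) follows from Theorem~\ref{th1}. We prove (ii) and the finiteness of $\rho_\Sigma$.

\emph{A finite family of schemes.} Choose $\varsigma>0$ with $\varsigma\max_\Sigma\|A\|<\pi$. For $P=(A,B)\in\Sigma$, let $S(P)$ collect the columns of
\begin{align*}
\int_0^{h+l\varsigma}e^{As}B\,ds,\qquad l=0,\dots,2n.
\end{align*}
Each entry of the difference of two step responses has the form in Lemma~\ref{le1}(a), with $k=2n+1$ and with $\varsigma$ nonresonant. Hence plants in $\Sigma$ with the same $S$ have the same $e^{At}B$.

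For each $P_0\in\Sigma$, perform Steps 1 and 2 with $\varepsilon/2$, and apply Lemma~\ref{le5} to the compact set $\mathcal F=\{P\in\Sigma:S(P)=S(P_0)\}$. The function $\mu$ is continuous and vanishes on $\mathcal F$. We may therefore shrink $\mathcal O$ until the term $c_3\mu$ in (\ref{robust}) contributes at most $\varepsilon/2$ to $|Ex|$. By compactness there is $\delta>0$ such that $P\in\Sigma$ and $\|S(P)-S(P_0)\|<2\delta$ imply $P\in\mathcal O$.

Select $P_1,\dots,P_L$, with their $\delta_j$ and $\mathcal O_j$, so that the open balls with centers $S(P_j)$ and radii $\delta_j$ cover $S(\Sigma)$. Put $\delta_0=\frac12\min_j\delta_j$. Given an estimate $\hat S$, select the first $j$ with $\|\hat S-S(P_j)\|<\delta_j+\delta_0$, or $j=1$ if there is none. Call the selection \emph{correct} if the true plant $P$ lies in $\mathcal O_j$. By the triangle inequality, it is correct whenever $\|\hat S-S(P)\|\le\delta_0$.

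\emph{Step tests.} An epoch is one pass through lines 2--5 of Algorithm~\ref{alg1}, and it begins with a sample of $q(x)$. During the tests, let $\sigma$ be the largest value of $\|q(x)\|+\sqrt n\theta$ sampled so far in the epoch. Let $\sigma_0$ be its initial value, and $\sigma_1$ its value at the time $t_1$ when the tests end. Note that $\|x\|\le\sigma$ at each of these samples.

There is one test for each column of $S$. It applies the corresponding unit input vector, multiplied by $\Lambda\sigma$, for time $h+l\varsigma$. The final sample divided by the same factor is the estimate of that column. Its error is at most $c(\sigma+\|d\|_{[0,t_1]})/(\Lambda\sigma)$, where $c$ does not depend on $\Lambda$ or $P\in\Sigma$. Fix $\Lambda$ so large that
\begin{align}\label{right}
\|d\|_{[0,t_1]}\le\sigma_0\ \Longrightarrow\ \text{the selection is correct}.
\end{align}

\emph{Supervision.} The selected scheme is started at $t_1$. Take the constants in (\ref{robust}) common to the $L$ schemes. There is $c_5\ge1$ such that, after a correct selection,
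\begin{align}\label{good}
\|q(x(t))\|&\le\Gamma(t)+c_3\|d\|_{[0,t]},\\
\Gamma(t)&=c_1e^{-c_2(t-t_1)}\sigma_1+c_5\theta.\notag
\end{align}
The epoch ends at the first end of a period at which
\begin{align}\label{envelope}
\|q(x(t))\|\le2\Gamma(t)
\end{align}
fails, and that sample opens the next epoch. All transmissions are at least $h$ apart.

\emph{Estimates.} In any epoch, whether the selection is correct or not,
\begin{align}\label{crude}
\|x(t)\|\le c(\sigma_0+\|d\|_{[0,t]}),
\end{align}
with $c$ independent of the epoch and of $P$. Indeed, the tests are fixed in number and duration, so this bound holds for $x$ and $\sigma$ up to $t_1$. Each later period starts with $\|x\|\le c\sigma_1$, by (\ref{envelope}) and $\theta\le\sigma_1$. Within that period, (\ref{innov}) and (\ref{law}) bound the input and the state by $c(\sigma_1+\|d\|_{[0,t]})$.

Suppose an epoch ends at time $t$. If its selection was correct, (\ref{good}) and the failure of (\ref{envelope}) give $\theta\le\Gamma(t)<c_3\|d\|_{[0,t]}$ and $\|q(x(t))\|<2c_3\|d\|_{[0,t]}$. If it was incorrect, (\ref{right}) gives $\theta\le\sigma_0<\|d\|_{[0,t]}$, and (\ref{crude}) gives $\|x(t)\|\le c\|d\|_{[0,t]}$. Either way the next epoch starts with $\sigma_0\le c\|d\|_{[0,t]}$, where $c$ does not depend on the number of earlier epochs. By (\ref{crude}), $\|x(t)\|\le c\|d\|_{[0,t]}$ in every epoch after the first.

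In the first epoch $\sigma_0\le\|x(0)\|+2\sqrt n\theta$. On the fixed interval $[0,t_1]$, (\ref{crude}) therefore implies (\ref{offset}). After an incorrect selection, (\ref{right}) and (\ref{crude}) again give $\|x(t)\|\le c\|d\|_{[0,t]}$. After a correct one, (\ref{robust}) and (\ref{crude}) give (\ref{offset}) with
\begin{align*}
r=\max_{1\le j\le L}\rho(P_j)\,\theta/2+\varepsilon.
\end{align*}
This finite offset is thus attained on all of $\Sigma$, so $\rho_\Sigma<\infty$ by Theorem~\ref{th1}. Since $r\le\rho_\Sigma\theta/2+\varepsilon$, (ii) follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{co1}]
Clearly $\rho_i\ge1$ for every $i$, and each $I_v$ contains all sensors. Since $C$ does not vanish on $\mathcal R$, Lemma~\ref{le1}(b) gives an excursion with $C\xi\not\equiv0$ whose input values are held for at least $h$. Scale it to have peak $1$. After a change of sign and a translation, $C_i\xi(0)=1$ for some $i$. Hence $\rho=\rho_i=1$. Use $I=\{i\}$ and this excursion in Step 1, rescaled as in Lemma~\ref{le4}. The rests, the pieces of $U$ and the step tests also last at least $h$.
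\end{IEEEproof}

\section{Proofs of Propositions~\ref{pr1} and~\ref{pr2}}\label{app3}
\begin{IEEEproof}[Proof of Proposition~\ref{pr1}]
The plant is controllable with eigenvectors $(1,\pm1)^T$, so Corollary~\ref{co1} applies. Under a reactive controller, take $d=0$ and $x(0)=\delta(1,1)^T$ with small $\delta>0$. Then $x_1$ reaches $\theta/2$ at a time $t_\delta$ that tends to infinity as $\delta\to0$. If $\sup_{t\ge t_\delta}|x_2(t)|<\theta/(2\beta)$, the equation $\dot x_1=x_1+\beta x_2$ makes $x_1$ unbounded. So (\ref{offset}) gives $\theta/(2\beta)\le\psi(t_\delta)+r$, and $\psi(t_\delta)\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr2}]
We may assume $H>0$. Take $d=0$, $r'>r$, and $x(0)$ in the unit ball of $\mathcal V$. By (\ref{offset}) these solutions are uniformly bounded, and after a common time they lie in $[-r',r']^n$. The first $k$ samples therefore form at most $c(2r'/\theta+2)^{nk}$ distinct strings. Two initial states with the same string receive the same input on $[0,kh)$, so their difference $\xi_0$ satisfies $\|e^{Akh}\xi_0\|\le c$. The determinant of $e^{Akh}$ on $\mathcal V$ is $e^{Hkh}$. Each string thus accounts for outer measure at most $ce^{-Hkh}$ in $\mathcal V$. Letting $k\to\infty$ gives $(2r'/\theta+2)^n\ge e^{Hh}$. Let $r'\to r$.
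\end{IEEEproof}

\section{Proofs of Theorems~\ref{th3} and~\ref{th4}}\label{app4}
\begin{IEEEproof}[Proof of Theorem~\ref{th3}]
Rotate $b$ so that $C_iW(\omega)b\ge0$. The function $\mathrm{Re}(e^{\jmath\omega t}W(\omega)b)$ is a bounded undisturbed solution in $\mathcal R$. Lemma~\ref{le2} gives $\rho_iC_iWb\le c\|EWb\|$, so $\rho_i>0$ implies (\ref{freq}).

Conversely, assume (\ref{freq}) and put $f=C_iW(EW)^+$, where $+$ denotes the pseudoinverse. Outside finitely many points $EW$ has constant rank, so $f$ is a rational function of the real variable $\omega$ there. By (\ref{freq}), $fEW=C_iW$ and $\|f\|\le c$. A bounded rational function is a constant plus partial fractions without real poles. Hence $f$ is the Fourier transform of a finite measure $\nu$. The Fourier transform of any excursion satisfies $\hat\xi=W\hat\upsilon$, so $C_i\xi=\nu*(E\xi)$. This gives $\rho_i>0$.

In the scalar case $\nu$ is real, and $1/\rho_i$ is the norm of the functional $y\mapsto(\nu*y)(0)$ on the space of outputs $y=E\xi$ of excursions. This space is translation invariant and contains a nonzero compactly supported function, whose Fourier transform has isolated zeros. Every finite measure that annihilates the space is therefore zero. So the space is dense in the continuous functions that vanish at infinity, and the norm of the functional is the total variation of $\nu$.
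\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th4}]
Call $\int(x^TQx+u^TRu)\,dt$ the energy. We use the following standard facts on linear-quadratic control \cite{Willems, Sontag}, applied in forward and in reversed time. The infimal energy of an undisturbed finite-time transfer from $\xi_0$ to $0$ is $\xi_0^TP_+\xi_0$, and from $0$ to $\xi_0$ it is $-\xi_0^TP_-\xi_0$. The corresponding value matrices for a horizon $L$ with the other endpoint free converge to $P_+$ and $-P_-$ as $L\to\infty$. Put $\Pi=P_+-P_-$ and
\begin{align*}
\mathcal E=\min_i\min_{|C_i\xi_0|\ge\theta/2}\xi_0^T\Pi\xi_0=\frac{\theta^2}{4\max_iC_i\Pi^{-1}C_i^T}.
\end{align*}
We must show that the limit is $\alpha\mathcal E$. Fix $\varepsilon\in(0,1)$. Constants below may depend on $\varepsilon$ but not on $\bar d$.

\emph{Lower bound.} Choose $L$ so that every undisturbed solution has energy at least $(1-\varepsilon)x(t_1)^T\Pi x(t_1)$ on $[t_1-L,t_1+L]$. Apply Lemma~\ref{le3} to an eigenvalue of real part $\alpha$, alternating with intervals of length $2L$ on which $d=0$. We obtain a sequence of times at which some $|C_ix|\ge\theta/2$, with gaps between $2L$ and $2L+T_v$. By (\ref{Tv}), $T_v=\alpha^{-1}\ln(1/\bar d)+O(1)$. Around each such time $t_1$, subtract the response to $d$ that vanishes at $t_1$. This response is $O(\bar d)$ on $[t_1-L,t_1+L]$. By the triangle inequality, the energy on this interval is at least $(1-\varepsilon)\mathcal E-O(\bar d)$. These intervals do not overlap, so
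\begin{align*}
\mathcal J(\bar d)\ge\frac{(1-\varepsilon)\mathcal E-O(\bar d)}{\alpha^{-1}\ln(1/\bar d)+O(1)}.
\end{align*}

\emph{Upper bound.} Let $i$ and $\xi_0$ attain $\mathcal E$, with $C_i\xi_0=\theta/2$. Build one excursion $(x^*,u^*)$ as follows. First steer from $0$ to $\xi_0$ with nearly minimal energy. Then, for local time $s\in[0,(n+1)\delta]$, apply
\begin{align*}
u^*=(C_iB)^+\big(2\pi\cos(2\pi s/\delta)-C_iAx^*\big),
\end{align*}
so that $C_ix^*=\theta/2+\delta\sin(2\pi s/\delta)$. This part has energy $O(\delta)$ and ends within $O(\delta)$ of $\xi_0$. Finally return to $0$ with nearly minimal energy. For small $\delta$, the total energy is at most $\mathcal E+\varepsilon$ and $\delta$ is nonresonant for $A$.

Mark the upward passages at $s=\delta,\dots,n\delta$. Since $(C_i,A)$ is detectable, $G$ is injective on $\mathcal V$, as in Lemma~\ref{le4}. Use (\ref{etm}) and (\ref{innov}) with $a_k=1$ and the period
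\begin{align*}
T=(1-\varepsilon)\alpha^{-1}\ln(1/\bar d).
\end{align*}
For small fixed $w$, the matrices $G_k$ with rows $C_ie^{A(t_{k,j}-kT)}$ have uniformly bounded left inverses $G_k^\sharp:\mathbb R^n\to\mathcal V$ on $\mathcal V$. After the probe, apply an input of size $O(\|\eta_k\|)$ that ends at a fixed local time $T_2$ and adds $-e^{AT_2}G_k^\sharp\eta_k$ to the state at that time. Then apply $u=0$ until the period ends.

Let $z=x-x^*$. Each completed correction adds a vector of $\mathcal V$. Outside the corrections, the component of $z$ in the stable spectral subspace is therefore the response to $d$ alone, which is $O(\bar d)$. If period $k$ has no miss, then $\eta_k=G_kz(kT)+O(\bar d)$. Hence $G_k^\sharp\eta_k=z(kT)+O(\bar d)$ and $z(kT+T_2)=O(\bar d)$, with constants independent of $k$. Since $\|e^{At}\|\le ce^{(1+\varepsilon/2)\alpha t}$, it follows that
\begin{align*}
\|z(t)\|\le c\bar d\,e^{(1+\varepsilon/2)\alpha T}\le c\bar d^{\,\varepsilon/2}
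\end{align*}
from then until the next probe ends. For small $\bar d$, period $k+1$ then has no miss either. The first probe has $z=O(\bar d)$, so by induction no miss ever occurs, and both $z$ and $u-u^*$ are $O(\bar d^{\,\varepsilon/2})$ at all times. Because $T\bar d^{\,\varepsilon}\to0$, the energy per period is at most $\mathcal E+\varepsilon+o(1)$. Thus
\begin{align*}
\mathcal J(\bar d)\le\frac{\alpha(\mathcal E+\varepsilon+o(1))}{(1-\varepsilon)\ln(1/\bar d)}.
\end{align*}
Let $\bar d\to0$ and then $\varepsilon\to0$ in both bounds.
\end{IEEEproof}

\end{document}
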